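# A Trichotomy for First-Order Axioms under the Stable Model Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Palla brought the situation calculus and the event calculus into answer set programming by turning *almost universal* sentences into logic programs. We determine what an arbitrary first-order axiom adds to logic programs. Over countably infinite universes, with auxiliary predicates allowed, every sentence that has an infinite model adds exactly as much as one of three sentences: $\top$, $\exists x\,p(x)$, or $\forall x\exists y\,p(x,y)$. The sentences of the first kind are those strongly equivalent to almost universal sentences, and they alone have modular translations into programs. The sentences of the second kind are strongly equivalent to existentially quantified almost universal formulas, and can be compiled away together with any program, on all structures. One occurrence of any other sentence, added to a suitable program, simulates any given sentence over countably infinite universes. If an axiom is asserted at every timepoint, with all its symbols depending on time, the middle case disappears and the simulation works over all infinite universes. We also obtain dichotomies for Herbrand models and for circumscription.

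## 1. Introduction

The general theory of stable models (Ferraris, Lee, & Lifschitz, 2011) applies to all first-order sentences, while answer set programming (ASP) works with rules whose variables are universally quantified. Lee and Palla (2012) connected the two in order to reason about actions. They showed that circumscriptive action theories can be read under the stable model semantics, that the resulting sentences are almost universal, and that such sentences are turned into logic programs by a translation called F2LP. Their translation is correct on infinite structures, such as the tree of situations. Zhang, Zhang, Ying, and Zhou (2011) translate all sentences, but only over finite structures.

Known complexity results imply that no translation has both advantages (Section 7). They do not tell us what happens with a particular axiom. Suppose that we want to use a sentence $F$ that is not almost universal alongside our rules. Can it still be compiled away? If not, how much expressive power does it bring? Since $F$ may contain any number of quantifier alternations, and may restrict its models in any first-order way, one might expect many different answers.

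We show that over countably infinite universes there are three. Every sentence has a *rank*, as in the following table, and among sentences with an infinite model, one can simulate another exactly when its rank is at least as high.

| Rank | Form, up to strong equivalence | Representative | Translation into ASP |
|---|---|---|---|
| 0 | almost universal | $\top$ | modular |
| 1 | $\exists\mathbf x$ (almost universal), not of rank 0 | $\exists x\,p(x)$ | together with any program, but not modular |
| 2 | all other sentences | $\forall x\exists y\,p(x,y)$ | impossible together with some program |

The first line gives a converse to the result of Lee and Palla: no modular translation covers a sentence that is not strongly equivalent to one of theirs. The last line says that an axiom which cannot always be compiled away already carries the whole general theory of stable models over countably infinite universes.

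The proof has two main steps. First, we show that the rank of a sentence is determined by the topology of the sets over which its stability condition quantifies. Second, we show that a single interpretation on which such a set is complicated can be guessed by a finite program and used to simulate other sentences.

We then turn to action theories. For an axiom asserted at every timepoint only two cases remain, and the boundary between them is exactly almost universality. We also treat fixed classes of intended models, and circumscription. All our impossibility results concern infinite universes, as they must in view of the translation by Zhang et al.

Section 2 fixes the terminology, and Section 3 defines and characterizes the ranks. Section 4 translates the sentences of ranks 0 and 1. Section 5 states the trichotomy, and Section 6 applies it to action theories. Appendix A contains the proofs.

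## 2. Stable Models, Translations and Simulations

Signatures are finite and one-sorted, and may contain function constants. Equality is available, and $\neg F$ abbreviates $F\to\bot$. Each signature comes with a list of *intensional* predicates; its other predicates are *extensional*. Each sentence comes with a signature. When sentences are conjoined, their signatures are united, and shared predicates must have the same status.

### 2.1 Review: Stable Models

Let $F$ be a formula of signature $\sigma$ with intensional predicates $\mathbf p$, and let $\mathbf u$ be a matching list of predicate variables. The operation $F\mapsto F^*(\mathbf u)$ turns $p_i(\mathbf t)$ into $u_i(\mathbf t)$, leaves other atomic formulas unchanged, commutes with $\wedge,\vee,\forall,\exists$, and satisfies
$$(G\to H)^*=(G^*\to H^*)\wedge(G\to H).$$
Writing $\le$ for componentwise inclusion, we set
$$\Phi_F(\mathbf u)\;=\;(\mathbf u\le\mathbf p)\wedge F^*(\mathbf u).$$
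Formula $\Phi_F(\mathbf u)$ entails $F$, and $\Phi_F(\mathbf p)$ is equivalent to $F$ (Ferraris et al., 2011).

An *atom* over an interpretation $I$ is an expression $p_i(\mathbf a)$, where $\mathbf a$ is a tuple of elements. We identify values of $\mathbf u$ with sets of atoms, so that $\mathbf p^I$ is the set of true atoms. For a sentence $F$, define
$$C_F(I)=\{U: I\models\Phi_F(U)\},\qquad C_F^-(I)=C_F(I)\setminus\{\mathbf p^I\}.$$
Interpretation $I$ is a *stable model* of $F$ if $C_F(I)=\{\mathbf p^I\}$.

Sentences $F$ and $G$ of signature $\sigma$ are *strongly equivalent* if $\Phi_F$ and $\Phi_G$ are logically equivalent. This notion is relative to $\mathbf p$, and is the usual one when all predicates are intensional.

A *program* is a finite conjunction of universal closures of rules $B\to D$. Here $D$ is a possibly empty disjunction of intensional atomic formulas, and $B$ is a conjunction of atomic formulas, each preceded by at most two negations.

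### 2.2 Review: Almost Universal Formulas

The following definitions are from Lee and Palla (2012). An occurrence of a subformula is *positive* if it lies in the antecedents of an even number of implications, *negative* if that number is odd, and *strictly positive* if it is zero. A formula is *negative on* $\mathbf p$ if no member of $\mathbf p$ occurs in it strictly positively. Positive occurrences of $\exists xG$ and negative occurrences of $\forall xG$ are *singular*. A formula is *almost universal* if each singular occurrence lies in a subformula that is negative on $\mathbf p$.

Programs are almost universal. So is $\neg\neg A$ for every sentence $A$, and conjoining $\neg\neg A$ just discards the stable models that violate $A$.

### 2.3 Translations and Simulations

**Definition 1** *A sentence $G$ is* translatable *if its stable models are exactly the reducts of the stable models of some program. The program may use additional constants, and may change the status of the predicates of $G$.*

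This is the notion of correctness used for F2LP. We also use it with attention restricted to countably infinite universes. The next notion asks for a replacement that works in every context.

**Definition 2** *Let $F$ and $G$ be sentences of signatures $\sigma$ and $\tau$, made disjoint by renaming. We say that $F$* simulates *$G$ over a class of universes if there is a program $\Pi$ of a signature $\rho\supseteq\sigma\cup\tau$ with the following property. For every sentence $K$ whose signature intersects $\rho$ in $\tau$, the stable models of $G\wedge K$ over these universes are exactly the reducts of the stable models of $F\wedge\Pi\wedge K$ over these universes.*

*A* modular translation *of $G$ is a program by which $\top$ simulates $G$ over all universes.*

A simulation uses $F$ once and does not alter it.

## 3. Classifying Sentences by Rank

**Definition 3** *A sentence has* rank 0 *if it is strongly equivalent to an almost universal sentence. It has* rank 1 *if it does not have rank 0, but is strongly equivalent to $\exists\mathbf x\,G(\mathbf x)$ for some almost universal formula $G(\mathbf x)$. Otherwise it has* rank 2.

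The sets of atoms over $I$ form a compact space under the product topology, in which a basic open set prescribes the values of finitely many atoms. A set is $F_\sigma$ if it is a countable union of closed sets.

**Theorem 1** *Let $F$ be a sentence.*

*(a) $F$ has rank 0 iff $C_F(I)$ is closed for every countable $I$.*

*(b) $F$ has rank at most 1 iff $C_F(I)$ is $F_\sigma$ for every countable $I$.*

The closed sets in (b) are not assumed to be definable, or to depend on $I$ in any uniform way.

**Example 1** Take the universe $\omega$ and let $p$ be true everywhere. For $\exists x\,p(x)$, the set $C_F(I)$ consists of the nonempty sets and is not closed, so the rank is 1. For $\forall x\exists y\,p(x,y)$, it is a dense countable intersection of open sets with dense complement. By the Baire category theorem it is not $F_\sigma$, so the rank is 2.

**Example 2** Let *Answer* be the only intensional predicate in
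$$\forall t\,\big(\mathit{Request}(t)\to\exists t'(t<t'\wedge \mathit{Answer}(t'))\big)\wedge\neg\neg A,$$
where $A$ says that $<$ is a linear order. On $(\omega,<)$, with both predicates true everywhere, $C_F(I)$ consists of the infinite sets, so the rank is 2. If $A$ also says that there is a last request, the rank is 1. If $A$ instead adds that there is at most one answer, every $C_F(I)$ is finite and the rank is 0. Thus the rank is not determined by the quantifiers that occur outside negations.

## 4. Translating Sentences of Ranks 0 and 1

The first proposition is the modular form of the result of Lee and Palla.

**Proposition 1** *Every sentence of rank 0 has a modular translation.*

An outermost existential quantifier cannot be removed by Skolemization (Lee & Palla, 2012, Example 2), because stability must be tested for every witness. We run all these tests side by side.

Let $F$ be $\exists\mathbf x\,G(\mathbf x)$, where $G$ is almost universal and does not bind $\mathbf x$. For each $p_i$ take a new predicate $\hat p_i$, and let $\hat G(\mathbf x)$ be the result of replacing every $p_i(\mathbf t)$ in $G$ by $\hat p_i(\mathbf x,\mathbf t)$. Let $F^\dagger$ be
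$$\exists\mathbf x\,G(\mathbf x)\;\wedge\;\forall\mathbf x\big(G(\mathbf x)\to\hat G(\mathbf x)\big)\;\wedge\;\bigwedge_i\forall\mathbf{xy}\,\neg\neg\big(\hat p_i(\mathbf x,\mathbf y)\leftrightarrow G(\mathbf x)\wedge p_i(\mathbf y)\big),$$
where only the $\hat p_i$ are intensional.

**Proposition 2** *Sentence $F^\dagger$ is almost universal, and taking reducts is a bijection from its stable models to those of $F$. Consequently, every finite conjunction of sentences of rank at most 1 is translatable.*

**Example 3** For $\exists x\,p(x)$, the second conjunct derives $\hat p(x,x)$ from $p(x)$, and the third requires $\hat p$ to be $p\times p$. Together with the first, they make $p$ a singleton.

## 5. The Trichotomy

The following is our main theorem. Its hypothesis is automatic for sentences of positive rank, by Theorem 1.

**Theorem 2** *Let $F$ and $G$ be sentences, and assume that $F$ has an infinite model in the sense of classical logic. Then $F$ simulates $G$ over countably infinite universes iff the rank of $G$ is at most the rank of $F$.*

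Hence, over these universes, such an $F$ is in the relation of mutual simulation with exactly one of $\top$, $\exists x\,p(x)$ and $\forall x\exists y\,p(x,y)$. For instance, the first sentence of Example 2 simulates every sentence.

**Remark 1** The restriction to countable universes is necessary. There are two sentences of rank 1 such that the first does not simulate the second over any uncountable universe (Appendix A.6).

Theorem 2 shows that the results of Section 4 cannot be extended to any further sentence.

**Theorem 3** *Let $F$ be a sentence.*

*(a) $F$ has a modular translation iff it has rank 0.*

*(b) If $F$ has rank at most 1, then $F\wedge\Pi$ is translatable for every program $\Pi$. If $F$ has rank 2, there is a program $\Pi$ such that $F\wedge\Pi$ is not translatable, even over countably infinite universes.*

No bound on the size or the computability of translations is assumed here.

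**Corollary 1** *(a) The sentences of rank 0, and those of rank at most 1, form recursively enumerable sets. Neither set is decidable.*

*(b) Fix $F$. The set of programs $\Pi$ such that $F\wedge\Pi$ has a countably infinite stable model is $\Sigma^1_1$ if $F$ has rank at most 1, and is $\Sigma^1_2$-complete otherwise.*

## 6. Applying the Classification to Action Theories

### 6.1 Axioms That Hold at Every Timepoint

An action theory usually asserts its axioms for all timepoints or situations. Let $F^\Box$ be obtained from $F$ by giving every predicate, function and object constant an additional argument $t$, a new variable, and prefixing $\forall t$.

**Theorem 4** *If $F$ has rank 0, so does $F^\Box$. Otherwise $F^\Box$ simulates every sentence over all infinite universes.*

**Corollary 2** *Sentence $F^\Box\wedge\Pi$ is translatable for every program $\Pi$ iff $F$ is strongly equivalent to an almost universal sentence. This remains true if only the intensional predicates receive the argument $t$.*

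So the condition that Lee and Palla verified for the event calculus and the situation calculus is necessary for any axiom that is to be used in this way.

### 6.2 Herbrand Models and Other Intended Models

Call a class of countably infinite interpretations *programmable* if it consists of the reducts of the countably infinite stable models of a program. By Lemma 3 below, examples include the isomorphic copies of infinite Herbrand interpretations and the interpretations with standard arithmetic. The countably infinite models of the foundational axioms of the situation calculus, with sorts read as unary predicates, form another example.

An axiom of rank 2 may be harmless on such a class. The topological criterion still decides the matter.

**Theorem 5** *Let $F$ be a sentence of signature $\sigma$, and let $\mathcal K$ be a programmable class of $\sigma$-interpretations.*

*(a) If $C_F(I)$ is $F_\sigma$ for all $I\in\mathcal K$, then, for every program $\Pi$, the stable models of $F\wedge\Pi$ whose $\sigma$-reducts lie in $\mathcal K$ form a programmable class.*

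*(b) Otherwise $F$ simulates every sentence over countably infinite universes, by a program $\Pi$ such that all stable models of $F\wedge\Pi$ have their $\sigma$-reducts in $\mathcal K$. In this case the conclusion of (a) fails.*

### 6.3 Circumscription

The models of $\mathrm{CIRC}[F]$ are the models of $F$ that are minimal on the intensional predicates, all other constants being fixed. Zhang et al. (2011) embed circumscription into the stable model semantics essentially as follows. Put $F$ in negation normal form, and replace each intensional literal $\neg p_i(\mathbf t)$ by
$$p_i(\mathbf t)\to\bigwedge_j\forall\mathbf y\,(p_j(\mathbf y)\vee\neg p_j(\mathbf y)).$$
Let $Z(F)$ be the conjunction of the result with $\neg\neg F$. If $F$ is canonical in the sense of Lee and Palla, their Lemma 4 implies that $Z(F)$ is strongly equivalent to $F$.

Following the form of event calculus descriptions, call $\mathrm{CIRC}[F\wedge K]\wedge\Xi$ a *description over $F$* if $K$ is a universal sentence and $\Xi$ is any sentence. Both may use new constants.

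**Theorem 6** *If $Z(F)$ has rank at most 1, the models of any description over $F$ are exactly the reducts of the stable models of some program. Otherwise, for every sentence $G$ whose signature is disjoint from that of $F$, the countably infinite models of $\mathrm{CIRC}[G]$ are exactly the reducts of the countably infinite models of some description over $F$.*

## 7. Related Work

The closest earlier results are the translations of Lee and Palla (2012), Cabalar (2009), and Zhang et al. (2011). They give sufficient conditions for eliminating quantifiers.

That some sentences are not translatable follows from known bounds. The existence of a countably infinite minimal model is $\Sigma^1_2$-complete (Schlipf, 1987), whereas the existence of an answer set of a program is $\Sigma^1_1$ (Marek, Nerode, & Remmel, 1994; Eiter & Gottlob, 1997). Zhang and Zhang (2017) show that disjunctive and normal programs are equally expressive over infinite structures, and note that they fall short of $\Sigma^1_2$ there. These results compare whole languages, while Theorem 2 classifies individual sentences.

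Definition 2 is related to the modular translations of Janhunen (2006) and to the projective strong equivalence of Aguado et al. (2019), both propositional. Our proofs borrow three devices from logic programming: saturation (Eiter & Gottlob, 1995) in Lemma 4, the test context of Lifschitz, Pearce, and Valverde (2001) in Lemma 6, and the copying of negated predicates (Lin & Zhou, 2011) in Theorem 6.

Theorem 1 is a relative of the Łoś–Tarski and Chang–Łoś–Suszko theorems, and its use of Baire category is in the tradition of local definability theory (Reyes, 1970). The Borel complexity of the set of all countable models of a sentence is known to match its quantifier complexity (Keisler, 1965; Wadge, 1983; Harrison-Trainor & Kretschmer, 2023; Andrews et al., 2024). Theorem 1 assumes a bound only on the expansions of each fixed structure. Lemma 5 is a form of Hurewicz's theorem (see Kechris, 1995, Section 21). We include its proof because we need a witness that a program can check.

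## 8. Conclusion

Over countably infinite universes, a first-order axiom with an infinite model adds to logic programs either nothing, or one outermost existential quantifier, or the entire general theory of stable models. Up to strong equivalence, almost universal sentences are exactly those with modular translations, and exactly those that remain translatable when asserted at every timepoint alongside any program. Over uncountable universes we have classified axioms of the form $F^\Box$. For single occurrences the classification there is finer, by Remark 1, and we leave it open.

## Appendix A. Proofs

### A.1 Review of Results from Logic

We use the following facts. For (R1)–(R3) see Chang and Keisler (1990) and Barwise and Schlipf (1976). For (R4) see Kechris (1995).

**(R1)** Two consistent theories that include the same complete theory of their common signature have a consistent union.

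**(R2)** Every consistent theory of a finite signature has a countable *recursively saturated* model $M$. This means that $M$ realizes every recursive, finitely satisfiable set of formulas in finitely many variables and parameters. In such an $M$, and in each of its reducts, tuples of the same type are conjugate under an automorphism. If a recursive theory in a finite extension of the signature of $(M,\mathbf a)$ is consistent with $\mathrm{Th}(M,\mathbf a)$, then $(M,\mathbf a)$ expands to a model of it.

**(R3)** (Skolem normal form.) Every sentence is equivalent to one of the form $\exists\mathbf w\forall\mathbf x\exists\mathbf y\,\theta$, with $\mathbf w$ predicate variables and $\theta$ quantifier-free.

**(R4)** The automorphism group of a countable structure is Polish, and the cosets of the stabilizers of finite tuples form a basis. The set of well-founded relations on $\omega$ is not analytic. The space $\omega^\omega$ is not a countable union of compact sets.

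**(R5)** A subset of $2^\omega$ that is $\Delta^1_1(x)$ and $F_\sigma$ is $\Sigma^0_2(y)$ for some $y\in\Delta^1_1(x)$ (Louveau, 1980). If $R$ is $\Pi^1_1$, so is $\{x:\exists y\in\Delta^1_1(x)\,R(x,y)\}$ (Moschovakis, 2009, 4D.3). These two facts are needed only for Theorem 5(a).

### A.2 Lemmas on Almost Universal Formulas

If $H$ is negative on $\mathbf p$, then
$$\mathbf u\le\mathbf p\ \to\ (H^*(\mathbf u)\leftrightarrow H)\tag{1}$$
is valid. This follows by induction; for $H=A\to B$, use that $B$ is negative on $\mathbf p$ and that $\Phi_A$ entails $A$.

Call a formula *$\mathbf u$-open* if it is a Boolean combination of formulas $u_i(\mathbf t)$ and arbitrary first-order formulas not containing $\mathbf u$. Prefixing $\forall\mathbf y$ gives the *$\mathbf u$-universal* formulas, and prefixing $\exists\mathbf x\forall\mathbf y$ gives the *$\mathbf u$-$\exists\forall$* formulas. Up to equivalence, both classes are closed under $\wedge$ and $\vee$, and contain $\mathbf u\le\mathbf p$ and $\mathbf u=\mathbf p$.

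**Lemma 1** *(a) If $G$ is almost universal, then $\Phi_G$ is equivalent to a $\mathbf u$-universal formula.*

*(b) For every $\mathbf u$-universal $\theta(\mathbf u,\mathbf x)$ there is an almost universal $G(\mathbf x)$ such that $\Phi_G$ is equivalent to $\mathbf u\le\mathbf p\wedge\theta(\mathbf u,\mathbf x)\wedge\theta(\mathbf p,\mathbf x)$. It can be taken to be a conjunction of formulas*
$$\forall\mathbf y\,(\neg\neg A\wedge B\to D),\tag{2}$$
*where $B$ is a conjunction and $D$ is a disjunction of intensional atomic formulas.*

**Proof.** (a) By (1), in forming $G^*$ we may leave unchanged every maximal subformula that is negative on $\mathbf p$. Each quantifier whose scope then contains $\mathbf u$ comes from a non-singular occurrence in $G$ and has the same polarity. Moving these quantifiers to the front makes them universal.

(b) Write the $\mathbf u$-open part of $\theta$ as a conjunction of clauses $A\wedge B(\mathbf u)\to D(\mathbf u)$, where $A$ does not contain $\mathbf u$. Take (2) for each clause. By (1), under $\mathbf u\le\mathbf p$ its starred form asserts the clause both for $\mathbf u$ and for $\mathbf p$. □

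**Lemma 2** *$F$ has rank 0 iff $\Phi_F$ is equivalent to a $\mathbf u$-universal sentence. It has rank at most 1 iff $\Phi_F$ is equivalent to a $\mathbf u$-$\exists\forall$ sentence.*

**Proof.** From left to right, use Lemma 1(a). Conversely, let $\Phi_F$ be equivalent to $\exists\mathbf x\,\theta$, with $\theta$ $\mathbf u$-universal and $\mathbf x$ possibly empty. Put $\theta'=\theta\vee(F\wedge\mathbf u=\mathbf p)$. Then $\exists\mathbf x\,\theta'$ is still equivalent to $\Phi_F$. Hence $\theta'(\mathbf u,\mathbf x)$ entails $\mathbf u\le\mathbf p$ and $F$, and therefore $\theta'(\mathbf p,\mathbf x)$. Lemma 1(b) gives $G$ with $\Phi_G$ equivalent to $\theta'$, and $F$ is strongly equivalent to $\exists\mathbf x\,G$. □

It follows that the rank of a conjunction is at most the largest rank of its conjuncts.

### A.3 Proof of Theorem 1

A $\mathbf u$-open formula with parameters defines a clopen set. So $\mathbf u$-universal sentences define closed sets, and over a countable universe $\mathbf u$-$\exists\forall$ sentences define $F_\sigma$ sets. With Lemma 2, this proves the implications from left to right.

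For the converses, regard $\Phi=\Phi_F$ as a sentence of signature $\sigma\cup\mathbf u$. Let $\Lambda$ be the class of $\mathbf u$-universal sentences in case (a), and of $\mathbf u$-$\exists\forall$ sentences in case (b). Suppose that $\Phi$ is not equivalent to a member of $\Lambda$.

By compactness, $\neg\Phi$ and the consequences of $\Phi$ in $\Lambda$ have a common model $N$. The theory
$$\{\Phi\}\cup\{\neg\lambda:\lambda\in\Lambda,\ N\not\models\lambda\}$$
is consistent, because $\Lambda$ is closed under disjunction. Let $M=(I,U)$ be a countable recursively saturated model of it. Then $U\in C_F(I)$, and every member of $\Lambda$ true in $M$ is true in $N$.

For a tuple $\mathbf a$, let $O_{\mathbf a}=\{gU: g\in\mathrm{Aut}(I),\ g\mathbf a=\mathbf a\}$. This is a subset of $C_F(I)$.

*Claim.* The closure of $O_{\mathbf a}$ is not contained in $C_F(I)$. This holds for the empty tuple in case (a), and for every tuple in case (b).

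Let $\Gamma(\mathbf u,\mathbf x)$ be the set of $\mathbf u$-universal formulas true of $\mathbf a$ in $M$. If $\theta$ is a finite conjunction of its members, then $\exists\mathbf x\,\theta$ is equivalent to a member of $\Lambda$, and so holds in $N$. Thus, for a new copy $\mathbf v$ of $\mathbf u$, the theory $\Gamma(\mathbf v,\mathbf a)\cup\{\neg\Phi(\mathbf v)\}$ is consistent. It includes $\mathrm{Th}(I,\mathbf a)$, so by (R1) it is consistent with $\mathrm{Th}(M,\mathbf a)$. Hence so is the recursive theory
$$\{\neg\Phi(\mathbf v)\}\cup\{\theta(\mathbf u,\mathbf a)\to\theta(\mathbf v,\mathbf a):\theta\text{ is }\mathbf u\text{-universal}\}.\tag{3}$$
By (R2), some $V$ satisfies (3) in $M$. In particular $V\notin C_F(I)$.

We show that $V$ is in the closure of $O_{\mathbf a}$. Take finitely many atoms, and let $\mathbf b$ list the elements occurring in them. Let $\delta(\mathbf v,\mathbf y)$ be a conjunction of literals such that $\delta(\mathbf v,\mathbf b)$ records the values of $V$ on these atoms. If a $\sigma$-formula $A$ is true of $\mathbf a,\mathbf b$, then the $\mathbf u$-universal formula $\forall\mathbf y\neg(A(\mathbf a,\mathbf y)\wedge\delta(\mathbf u,\mathbf y))$ fails for $V$. By (3) it fails for $U$. Therefore the recursive set
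$$\{\delta(\mathbf u,\mathbf y)\}\cup\{A(\mathbf a,\mathbf y)\leftrightarrow A(\mathbf a,\mathbf b):A\text{ a }\sigma\text{-formula}\}$$
is finitely satisfiable in $M$, and some $\mathbf c$ realizes it. By (R2), an automorphism $g$ of $I$ fixes $\mathbf a$ and sends $\mathbf c$ to $\mathbf b$. Then $gU$ agrees with $V$ on the chosen atoms. This proves the claim, and with it part (a).

For (b), suppose that $C_F(I)=\bigcup_n X_n$ with each $X_n$ closed. The map $g\mapsto gU$ is continuous, so the closed sets $\{g:gU\in X_n\}$ cover $\mathrm{Aut}(I)$. By (R4) and the Baire category theorem, there are $n$, $g$ and $\mathbf a$ with $gO_{\mathbf a}\subseteq X_n$. The closure of $O_{\mathbf a}$ is then contained in $g^{-1}X_n\subseteq C_F(I)$, contradicting the claim. □

### A.4 Proofs of Propositions 1 and 2

**Proposition 1.** By Lemmas 1 and 2, we may assume that the given sentence $G$ is a conjunction of formulas (2). By (1), we may write each $A$ in them using only $\neg,\wedge,\exists$. For every subformula $E$ of these formulas $A$, take a new intensional predicate $d_E$, whose arguments are the free variables of $E$. Its rule is the appropriate one of
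$$\neg\neg E\to d_E\quad(E\text{ atomic}),\qquad \neg d_E\to d_{\neg E},$$
$$\neg\neg d_E\wedge\neg\neg d_{E'}\to d_{E\wedge E'},\qquad \neg\neg d_E\to d_{\exists yE}.$$
Let $\Pi$ consist of these rules and of the formulas (2) with $A$ replaced by $d_A$.

Outside negations, the new predicates occur only in the heads of the displayed rules, whose bodies are negative. So in a stable model of $\Pi\wedge K$, a new atom is true exactly when it heads a rule instance with a true body; any other new atom could be deleted. By induction, $d_E$ then has the same extent as $E$.

If $J$ is the expansion of $I$ with these extents, (1) gives $C_\Pi(J)=C_G(I)\times\{\mathbf d^J\}$. Hence $J$ is a stable model of $\Pi\wedge K$ iff $I$ is a stable model of $G\wedge K$. □

**Proposition 2.** The singular occurrences within $\hat G$ lie in subformulas negative on $\hat{\mathbf p}$, because $G$ is almost universal. All others lie in subformulas that do not contain $\hat{\mathbf p}$. So $F^\dagger$ is almost universal.

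The models of $F^\dagger$ are exactly the expansions $J$ of models $I$ of $F$ that are determined by the third conjunct. With $\mathbf a$ ranging over the tuples that satisfy $G$ in $I$, we have
$$C_F(I)=\bigcup_{\mathbf a}C_{G(\mathbf a)}(I),\qquad C_{F^\dagger}(J)\cong\prod_{\mathbf a}C_{G(\mathbf a)}(I).$$
Every $C_{G(\mathbf a)}(I)$ contains $\mathbf p^I$. Thus the union is a singleton iff the product is. The last assertion follows from Lemma 2 and Proposition 1. □

### A.5 Programmable Classes

An interpretation is *standard* if its extensional predicates *Zero*, *Succ*, *Plus* and *Times* make its universe a copy of the natural numbers. We then identify the universe with $\omega$. In standard interpretations, every arithmetical condition on the interpretation is first-order.

Let $A_0$ say that *Zero* is a singleton, that *Succ* is the graph of an injective function omitting zero, and that *Plus* and *Times* are graphs of functions satisfying the usual recursion equations. As in Lee and Palla's treatment of situations, let $\Omega$ be the conjunction of $\neg\neg A_0$ with the rules
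$$\mathit{Zero}(x)\to\mathit{Nat}(x),\qquad \mathit{Nat}(x)\wedge\mathit{Succ}(x,y)\to\mathit{Nat}(y),\qquad\neg\mathit{Nat}(x)\to\bot,$$
where *Nat* is a new intensional predicate. Conjoining the almost universal sentence $\Omega$ selects the standard stable models, and makes *Nat* true everywhere.

**Lemma 3** *A class of countably infinite interpretations is programmable iff it is closed under isomorphism and its members with universe $\omega$ form a $\Sigma^1_1$ set. A $\Sigma^1_1$ definition can be computed from the program.*

**Proof.** For a program $\Pi$ and $J$ with universe $\omega$, the set $C_\Pi(J)$ is $\Pi^0_1(J)$, uniformly. By König's lemma, the statement that some member of it omits a given atom is also $\Pi^0_1(J)$. So stability is arithmetical in $J$, and the reducts of stable models form a $\Sigma^1_1$ set.

Conversely, let the class be defined on $\omega$ by $\exists X\,A$, with $A$ arithmetical. Treat $X$ as an extensional predicate, and apply Proposition 1 to $\Omega\wedge\neg\neg A$. □

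Let $\mathit{WF}$ be the sentence
$$\forall x\big(\forall y(y\prec x\to r(y))\to r(x)\big)\wedge\forall x\,\neg\neg r(x),$$
with $r$ intensional. Its stable models are those in which $r$ is true everywhere and $\prec$ is well-founded. By Lemma 3 and (R4), *the countably infinite stable models of $\mathit{WF}$ do not form a programmable class.*

### A.6 Proof of Theorem 2

Throughout, $F$ has signature $\sigma$ and intensional predicates $\mathbf p$, with variables $\mathbf u$. Sentence $G$ has a disjoint signature $\tau$ and intensional predicates $\mathbf r$, with variables $\mathbf v$.

**Lemma 4** *Let $\rho$ extend $\sigma\cup\tau$ by extensional predicates. Let $\Xi$ be a $\rho$-sentence that entails $F$, and let $\Psi(\mathbf v,\mathbf u,\mathbf w)$ be a $(\mathbf v,\mathbf u,\mathbf w)$-universal sentence over $\rho$. Put*
$$D(J)=\{V:J\models\exists\mathbf{uw}\,(\Psi(V,\mathbf u,\mathbf w)\wedge\Phi_F(\mathbf u))\}.$$
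*Suppose that, over a given class of universes,*

*(i) $C^-_G(J)\subseteq D(J)$ for every model $J$ of $\Xi$, and*

*(ii) every $\tau$-interpretation expands to a model $J$ of $\Xi$ with $C^-_G(J)=D(J)$.*

*Then $F$ simulates $G$ over this class. The same holds if "model" is replaced by "standard model" in (i) and (ii).*

**Proof.** Take new intensional predicates $\mathbf q$ matching $\mathbf w$, and let $T$ say that they are true everywhere. Let $\Theta(\mathbf v,\mathbf u,\mathbf w)$ be
$$G\wedge\Xi\wedge T\wedge(\mathbf v,\mathbf u,\mathbf w)\le(\mathbf r,\mathbf p,\mathbf q)\wedge\big(\Psi\vee(\mathbf v,\mathbf u,\mathbf w)=(\mathbf r,\mathbf p,\mathbf q)\big).$$
This is universal in the predicate variables, and it entails $\Theta(\mathbf r,\mathbf p,\mathbf q)$. By Lemma 1(b), it is equivalent to $\Phi_L$ for an almost universal $L$.

Consider a context $K$. The models of $F\wedge L\wedge K$ are those of $G\wedge\Xi\wedge T\wedge K$. Let $J$ be one, and let $I$ be its reduct to the signature of $K$. Write $R$ for values of the intensional predicates of $K$ outside $\tau$. The members of $C_{F\wedge L\wedge K}(J)$ are the tuples $(V,U,W,R)$ such that $(V,R)\in C_K(I)$ and
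$$(V,U,W)=(\mathbf r^J,\mathbf p^J,\mathbf q^J)\qquad\text{or}\qquad J\models\Psi(V,U,W)\wedge\Phi_F(U).\tag{4}$$

Suppose that $(V,R)\in C^-_{G\wedge K}(I)$. If $V=\mathbf r^J$, the first alternative of (4) extends it to a member of $C^-_{F\wedge L\wedge K}(J)$. Otherwise the second does, by (i). So if $J$ is stable, then $I$ is stable.

Conversely, let $I$ be a stable model of $G\wedge K$. Expand it as in (ii), with $\mathbf q$ true everywhere. The second alternative of (4) would give $V\in C^-_G(I)$, contradicting the stability of $I$. Under the first, the stability of $I$ forces $R$ to consist of all true atoms of its predicates. So $J$ is stable.

It remains to replace $L$ by its modular translation. For the version with standard models, use $L\wedge\Omega$. □

Condition (i) is only an inclusion. A bad choice of the auxiliary predicates may make the stability test too strict, which is harmless as long as some choice makes it exact.

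We now construct what the program will guess. Identify subsets of $\omega$ with members of $2^\omega$. Let $P_1$ be the family of nonempty sets, and $P_2$ the family of infinite sets. For a binary string $\eta$ containing a 1, let $\ell_1(\eta)=|\eta|$, and let $\ell_2(\eta)$ be the length of its longest initial segment ending in 1. For other strings let both be 0. Thus $\ell_k(z{\restriction}m)$ tends to infinity iff $z\in P_k$.

A *tree* is a set of pairs, each consisting of a binary string and an equally long string of natural numbers, that is closed under initial segments. Its *projection* is the set of first components of its infinite branches. A *$k$-scheme* for a tree $S$ is a pair of maps $\eta\mapsto e_\eta$ and $\eta\mapsto s_\eta$ on binary strings such that

- both maps preserve the initial segment relation;
- $e_\eta$ is a binary string of length $|\eta|$, and $s_\eta$ is a node of $S$ of length $\ell_k(\eta)$;
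- the first component of $s_\eta$ is an initial segment of $e_\eta$.

Put $e(z)=\bigcup_m e_{z\restriction m}$. For $z\in P_k$ the nodes $s_{z\restriction m}$ determine an infinite branch, so $e(z)$ is in the projection of $S$.

**Lemma 5** *Let $C$ be the projection of $S$. If $k=1$ and $C$ is not closed, or $k=2$ and $C$ is not $F_\sigma$, then $S$ has a $k$-scheme such that $e(z)\in C$ iff $z\in P_k$.*

**Proof.** For $k=1$, choose $H\notin C$ and branches $b_n$ of $S$ whose first components $U_n$ satisfy $U_n{\restriction}n=H{\restriction}n$. For $\eta=0^m$, let $e_\eta=H{\restriction}m$ and let $s_\eta$ be the root. If $\eta$ begins with $0^n1$, let $e_\eta=U_n{\restriction}|\eta|$ and $s_\eta=b_n{\restriction}|\eta|$. Then $e(\emptyset)=H$.

For $k=2$, let $C_s$ be the set of first components of the branches through a node $s$. Call $s$ *small* if $C_s$ is contained in an $F_\sigma$ subset of $C$, and *large* otherwise. The root is large. Let $Y_s$ be the closed set of all $H$ such that, for every $m\ge|s|$, some large node extending $s$ has first component $H{\restriction}m$.

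Each member of $C_s$ lies in $Y_s$ or in $C_{s'}$ for some small $s'$. There are countably many nodes, so $Y_s\subseteq C$ would make $s$ small. For every large $s$ we can therefore choose $H_s\in Y_s\setminus C$.

Assign the root to the empty string, and let $s_{\eta0}=s_\eta$. Let $s_{\eta1}$ be a large extension of $s_\eta$ with first component $H_{s_\eta}{\restriction}(|\eta|+1)$. Put $e_\eta=H_{s_\eta}{\restriction}|\eta|$. Since $H_s$ extends the first component of $s$, both $e_{\eta0}$ and $e_{\eta1}$ equal $H_{s_\eta}{\restriction}(|\eta|+1)$. So this is a 2-scheme. If $z$ is finite, then $s_{z\restriction m}$ is eventually a fixed node $s$, and $e(z)=H_s\notin C$. □

**Proof of Theorem 2, "if".** Let $k$ be the rank of $F$. If $k=0$, take a modular translation of $G$ and add the rules $\neg\neg p_i(\mathbf x)\to p_i(\mathbf x)$. These make every model of $F$ stable, and every countably infinite universe carries a model of $F$.

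Let $k\ge1$. By Theorem 1, there is a countable $I_0$ such that $C_F(I_0)$ is not closed (if $k=1$) or not $F_\sigma$ (if $k=2$). It has infinitely many atoms, so we may take its universe to be $\omega$. Fix a computable bijection $\#$ from the atoms to $\omega$. We apply the standard version of Lemma 4.

*Step 1: normal form for $G$.* There is a sentence $\Theta_0(\mathbf v,z,\mathbf w')$, universal in the displayed predicate variables, such that in standard interpretations
$$\Phi_G(\mathbf v)\wedge\mathbf v\ne\mathbf r\quad\text{iff}\quad\exists z\,\mathbf w'\,(z\in P_k\wedge\Theta_0).\tag{5}$$
In writing such sentences we use arithmetical functions freely. They are eliminated by universally quantified variables, guarded by the formulas that define their graphs.

If $k=1$, then by Lemma 2 the left side of (5) is equivalent to $\exists\mathbf x\,\theta(\mathbf v,\mathbf x)$, with $\theta$ $\mathbf v$-universal and $\mathbf x$ nonempty. Code tuples bijectively by numbers, and let $\Theta_0$ say that $\theta$ holds of every tuple whose code is in $z$.

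If $k=2$, use (R3) to write the left side as $\exists\mathbf w''\forall\mathbf x\exists\mathbf y\,\theta$, with $\mathbf x$ and $\mathbf y$ nonempty. Given a bijective coding of tuples, this is equivalent to
$$\exists\mathbf w''w_0\,\big(\Theta_1\wedge\forall x\exists y\,w_0(x,y)\big),\tag{6}$$
where the universal sentence $\Theta_1$ says that $\theta$ holds of the tuples coded by $x$ and $y$ whenever $w_0(x,y)$. Let $\Theta_0$ be the conjunction of $\Theta_1$ with the universal closures of
$$\neg w_1(x,0),\qquad w_1(x,y+1)\to w_1(x,y)\vee w_0(x,y),$$
$$z(m)\wedge z(n)\wedge x\le m<n\to w_1(x,n).$$
If $z$ is infinite, these imply $\forall x\exists y\,w_0(x,y)$. Conversely, given that statement, let $w_1(x,n)$ mean $\exists y{<}n\;w_0(x,y)$, and take a sufficiently sparse infinite $z$. This proves (5).

*Step 2: the sentence $\Xi$.* For standard $J$, the set $C_F(J)$ is the projection of a tree $S(J)$ that is uniformly computable from the $\sigma$-reduct of $J$. Indeed, Skolemize $\Phi_F$, and take the finite approximations to $\mathbf u$ and to the Skolem functions that falsify none of the instances examined so far. Let $\Xi$ be the conjunction of $F$ with the arithmetical statement that two new extensional predicates are the graphs of a $k$-scheme $(e,s)$ for $S(J)$.

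*Step 3: the sentence $\Psi$.* Let $\Psi$ be the conjunction of $\Theta_0$ with the universal closures of the following formulas, where $\epsilon$ is the empty string:
$$w_2(\epsilon),\qquad w_2(\eta)\wedge z(|\eta|)\to w_2(\eta1),\qquad w_2(\eta)\wedge\neg z(|\eta|)\to w_2(\eta0),$$
$$w_2(\eta)\wedge\#p_i(\mathbf x)<|\eta|\ \to\ \big(u_i(\mathbf x)\leftrightarrow e_\eta(\#p_i(\mathbf x))=1\big).$$
The list $\mathbf w$ of Lemma 4 consists of $z$, $\mathbf w'$ and $w_2$. Some $w_2$ satisfies these formulas iff $\mathbf u=e(z)$. Hence, for standard models $J$ of $\Xi$,
$$D(J)=\{V:\exists z\,\mathbf w'\,(e(z)\in C_F(J)\wedge\Theta_0(V,z,\mathbf w'))\}.$$

Every $k$-scheme maps $P_k$ into $C_F(J)$, so (5) gives condition (i). For (ii), identify the given universe with $\omega$, interpret $\sigma$ as in $I_0$, and use the scheme of Lemma 5. □

The program just constructed for $k=2$ is computable from $F$ and $G$. Interpretation $I_0$ is used only in proving it correct.

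**Lemma 6** *Suppose that $F$ simulates $G$ by $\Pi$ over the universe of a model $I$ of $G$. Let $V\subseteq\mathbf r^I$ with $V\notin C_G(I)$. Then $I$ has an expansion $J$ such that the projection of $C_{F\wedge\Pi}(J)$ on the atoms of $\mathbf r$ includes $C_G(I)$ and omits $V$.*

**Proof.** Take new extensional predicates $\mathbf h$ matching $\mathbf r$. By Lemma 1(b), there is $K$ with $\Phi_K$ equivalent to $\mathbf v\le\mathbf r\wedge(\mathbf v=\mathbf r\vee\mathbf v=\mathbf h)$. With $\mathbf h$ interpreted as $V$, the interpretation $(I,V)$ is a stable model of $G\wedge K$. So it expands to a stable model $(J,V)$ of $F\wedge\Pi\wedge K$. Therefore no member of $C_{F\wedge\Pi}(J)$ projects to $V$, and exactly one, the set of all true atoms, projects to $\mathbf r^I$.

Suppose that no member projects to some $V'\in C_G^-(I)$. Since $\mathbf h$ does not occur in $F\wedge\Pi$, the interpretation $(J,V')$ is also a stable model of $F\wedge\Pi\wedge K$. But $(I,V')$ is not a stable model of $G\wedge K$, a contradiction. □

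**Proof of Theorem 2, "only if".** Suppose that $F$ simulates $G$ by $\Pi$.

If $F$ has rank 0, then $C_{F\wedge\Pi}(J)$ is compact, so its projection is closed. By Lemma 6, $C_G(I)$ is closed for every countably infinite $I$. It is trivially closed for finite $I$. By Theorem 1, $G$ has rank 0.

Suppose that $F$ has rank 1 and $G$ has rank 2. Then $G$ simulates $\mathit{WF}$ by a program $\Pi'$, which after renaming is an admissible context for the first simulation. The countably infinite stable models of $\mathit{WF}$ are therefore the reducts of those of $F\wedge\Pi\wedge\Pi'$. This sentence is translatable by Proposition 2, contrary to Appendix A.5. □

**Proof of Remark 1.** Let $G$ be $\exists x\,r(x)$, and let $F$ be
$$\neg\neg A\wedge\exists x\,p(x)\wedge\forall xy\,(p(x)\wedge x<y\to p(y)),$$
where $A$ says that $<$ is a linear order. Sentence $F$ has rank 1, since the nonempty final segments of $\omega$ do not form a closed set.

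Suppose that $F$ simulates $G$ by $\Pi$ over an uncountable universe. Apply Lemma 6 with $r$ true everywhere and $V=\emptyset$. The set $C_{F\wedge\Pi}(J)$ is the union of a chain of compact sets, namely the sets of its members that contain $p(a)$, for the various $a$. Their projections are closed and omit $\emptyset$, so each contains only finitely many singletons. The union of a chain of finite sets is countable, but $C_G(I)$ contains uncountably many singletons. □

### A.7 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Part (a) follows from Proposition 1 and from Theorem 2 with $\top$ as the simulating sentence. The first assertion of (b) follows from Proposition 2. For the second, let $\Pi$ be a program by which $F$ simulates $\mathit{WF}$, and use Appendix A.5. □

**Corollary 1.** (a) Enumerate the sentences $G$ of the required form together with first-order proofs of $\Phi_F\leftrightarrow\Phi_G$. For undecidability, let $A$ be a sentence without equality or intensional predicates. If $A$ is unsatisfiable, then $A\wedge\forall x\exists y\,p(x,y)$ has rank 0. Otherwise $A$ has a countably infinite model, and the rank is 2 as in Example 1.

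(b) If $F$ has rank at most 1, a translation of $F\wedge\Pi$ is computable from $\Pi$, and Lemma 3 applies. For any $F$ the set is $\Sigma^1_2$ by its definition. If $F$ has rank 2, compute from $G$ a program by which $F$ simulates $Z(G)$. This reduces to our set the existence of a countably infinite model of $\mathrm{CIRC}[G]$, which is $\Sigma^1_2$-complete (Schlipf, 1987). □

### A.8 Proofs of Theorem 4 and Corollary 2

**Theorem 4.** An interpretation $J$ of the signature of $F^\Box$ is a family $(I_t)$ of $\sigma$-interpretations, indexed by their common universe, and $C_{F^\Box}(J)=\prod_t C_F(I_t)$. Products of closed sets are closed, which gives the first assertion.

Assume that $F$ has positive rank.

*Claim.* Let $\kappa$ be an infinite cardinal and $\lambda\le\kappa$ a limit ordinal. There are an interpretation $I^\lambda$ of size $\kappa$, sets $A_\alpha\in C_F(I^\lambda)$ for $\alpha<\lambda$, and a set $B\notin C_F(I^\lambda)$, such that on each atom $A_\alpha$ agrees with $B$ for all sufficiently large $\alpha$.

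By Theorem 1, there is a countably infinite $I$ with a sequence $(U_n)$ in $C_F(I)$ that converges to some $B\notin C_F(I)$. Expand $I$ by an order of type $\omega$ on its universe, by $B$, and by relations listing the $U_n$. The properties just mentioned are first-order properties of this expansion, as is the absence of a last element.

By compactness, build an elementary chain $(M_\alpha)_{\alpha<\lambda}$ of extensions of size $\kappa$, with an element $n_\alpha\in M_{\alpha+1}$ above all of $M_\alpha$. In the union, the $n_\alpha$ are increasing and cofinal. Taking $A_\alpha=U_{n_\alpha}$ proves the claim.

We apply Lemma 4 to $F^\Box$ and an arbitrary $G$. Add extensional predicates for a pairing $\langle\cdot,\cdot\rangle$, for an order $<$, and for families $a_i(t,z,\mathbf x)$ and $b_i(t,\mathbf x)$. Call $y$ a *limit* if it is not least and has no immediate predecessor. Sentence $\Xi$ says that

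- $F^\Box$ holds, and the pairing is a bijection from pairs onto the universe;
- $<$ is a linear order with a greatest element $\infty$;
- $\mathbf a(t,z,\cdot)\in C_F(I_t)$ whenever $t=\langle x,y\rangle$, $y$ is a limit and $z<y$.

For $t=\langle x,y\rangle$, let $\mathit{Settled}_i(t,z,\mathbf x)$ say that $a_i(t,z',\mathbf x)\leftrightarrow b_i(t,\mathbf x)$ for all $z'$ with $z\le z'<y$.

Using the pairing, write $\Phi_G(\mathbf v)\wedge\mathbf v\ne\mathbf r$ in the form (6). Take a new variable $w_1$, where $w_1(x,y)$ is meant to say that $x$ has no $w_0$-witness up to $y$. Let $\Psi$ consist of $\Theta_1$ and the universal closures of the following.

1. $\neg w_1(x,\infty)$.
2. If $y$ is least and $\neg w_0(x,y)$, then $w_1(x,y)$.
3. If $y$ immediately follows $z$, $w_1(x,z)$ and $\neg w_0(x,y)$, then $w_1(x,y)$.
4. If $y$ is a limit, $z<y$, $t=\langle x,y\rangle$, $w_1(x,z)$, $\neg w_0(x,y)$, $\neg w_1(x,y)$ and $\mathit{Settled}_i(t,z,\mathbf x)$, then $u_i(t,\mathbf x)\leftrightarrow b_i(t,\mathbf x)$.

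*Condition (i).* Let $J\models\Xi$ and $V\in C_G^-(J)$. Choose $\mathbf w''$ and $w_0$ as in (6), and for each $x$ choose $y_x$ with $w_0(x,y_x)$. Let $w_1(x,y)$ mean $y<y_x$. Then 1–3 hold.

If $t=\langle x,y\rangle$ and $y$ is a limit above $y_x$, let $\mathbf u(t,\cdot)=\mathbf a(t,y_x,\cdot)$. For all other $t$, let $\mathbf u(t,\cdot)=\mathbf p^{I_t}$. Then $\Phi_{F^\Box}(\mathbf u)$ holds. The premises of 4 imply $z<y_x<y$, so its conclusion follows from $\mathit{Settled}_i$. Hence $V\in D(J)$. This argument does not require $<$ to be a well-order.

*Condition (ii).* Given a universe of size $\kappa$, choose a pairing and order the universe in type $\kappa+1$. For $t=\langle x,\lambda\rangle$ with $\lambda$ a limit, take $I_t$, $\mathbf a(t,\cdot,\cdot)$ and $\mathbf b(t,\cdot)$ from the claim. For other $t$, let $I_t$ be a copy of $I^\kappa$. All these are models of $F$, so $\Xi$ holds.

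Suppose that $\Psi\wedge\Phi_{F^\Box}(\mathbf u)$ holds for $V$, and that some $x$ has no $w_0$-witness. We prove $w_1(x,y)$ by transfinite induction. Conditions 2 and 3 cover zero and successors. Suppose that $w_1(x,y)$ first fails at a limit $y$, and put $t=\langle x,y\rangle$. Every atom is settled at some $z<y$, so 4 gives $\mathbf u(t,\cdot)=\mathbf b(t,\cdot)\notin C_F(I_t)$, which is impossible.

Thus $w_1(x,\infty)$, contradicting 1. So (6) holds, and $V\in C_G^-(J)$. □

**Corollary 2.** For either version of $F^\Box$, rank 0 is preserved because products of closed sets are closed.

If $F$ has positive rank, take $I$ and $U_n\to B$ as at the beginning of the claim's proof, and let every $I_t$ be $I$. The set $X=\{U_n:n\in\omega\}\cup\{B\}$ is compact, and
$$X^\omega\cap C_F(I)^\omega=(X\setminus\{B\})^\omega$$
is homeomorphic to $\omega^\omega$. By (R4), $C_F(I)^\omega$ is not $F_\sigma$, so $F^\Box$ has rank 2. Now apply Theorem 3(b). □

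### A.9 Proof of Theorem 5

(a) Let $J$ have universe $\omega$ and $\sigma$-reduct in $\mathcal K$. The set $C^-_{F\wedge\Pi}(J)$ is the intersection of an $F_\sigma$ set, a closed set and an open set, so it is $F_\sigma$. It is also arithmetical in $J$. By (R5), it is $\Sigma^0_2(y)$ for some $y\in\Delta^1_1(J)$. If it is nonempty, it includes a nonempty $\Pi^0_1(y)$ set. The lexicographically least member of that set is computable from the jump of $y$, and so is $\Delta^1_1(J)$.

Hence the class in question is defined on $\omega$ by three conditions: the $\sigma$-reduct of $J$ is in $\mathcal K$; $J\models F\wedge\Pi$; and no $U\in\Delta^1_1(J)$ belongs to $C^-_{F\wedge\Pi}(J)$. Each is $\Sigma^1_1$, by Lemma 3 and (R5). By Lemma 3 the class is programmable.

(b) In the proof of Theorem 2 for $k=2$, choose $I_0$ in $\mathcal K$. Let $\exists X\,A$ be a $\Sigma^1_1$ definition of $\mathcal K$, and add $A$ to $\Xi$, with $X$ a new extensional predicate. Conditions (i) and (ii) still hold, and every stable model now has its $\sigma$-reduct in $\mathcal K$. Simulating $\mathit{WF}$ shows that the conclusion of (a) fails. □

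### A.10 Proof of Theorem 6

For $\mathbf u<\mathbf p$, the starred form of the formula that replaces $\neg p_i(\mathbf t)$ in $Z(F)$ is equivalent to $\neg u_i(\mathbf t)$. Also, $Z(F)$ is classically equivalent to $F$. Therefore
$$\Phi_{Z(F)}(\mathbf u)\quad\text{is equivalent to}\quad\mathbf u\le\mathbf p\wedge F\wedge F(\mathbf u),$$
where $F(\mathbf u)$ is the result of substituting $\mathbf u$ for $\mathbf p$. So the models of $\mathrm{CIRC}[F\wedge K]\wedge\Xi$ are the stable models of $Z(F)\wedge Z(K)\wedge\neg\neg\Xi$. For universal $K$, the last two conjuncts have rank 0 by Lemma 2. Proposition 2 gives the first assertion.

If $Z(F)$ has rank 2, it simulates $Z(G)$ over countably infinite universes by a program $\Pi$. Obtain $K$ from $\Pi$ by replacing each intensional predicate, wherever it is negated in a rule body, with a new extensional copy. Let $\Xi$ equate each copy with its original. Under $\Xi$, formulas $\Phi_{Z(K)}$ and $\Phi_\Pi$ are equivalent by (1). Hence, apart from the copies, the models of $\mathrm{CIRC}[F\wedge K]\wedge\Xi$ are the stable models of $Z(F)\wedge\Pi$. □
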